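# Parity Has Flat Minima: A Threshold Theorem for Weight Noise in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A leading explanation of why transformers struggle with high-degree Boolean functions is that they can represent them only at sharp minima. We show that when each weight matrix is measured on its own scale, degree does not force sharpness. We construct a softmax decoder with eight layers, one head and width 14 that computes PARITY of $n$ bits placed in a fixed prompt of length $O(n)$. It stays correct on every input when all its matrices and embeddings are changed adversarially by a constant fraction of their norms. Only the scales of the matrices depend on $n$, and they do so polynomially. With logarithmic width and some unmasked layers, the prompt can be removed. With logarithmic width and polynomial padding, every function in $\mathsf{TC}^0$ has such a flat representation. As a consequence, a low-sharpness learner has a PAC-Bayes bound for PARITY that is independent of the length and uses no chain of thought. The constructions exploit weight sharing: every position suffers the same weight errors, so some positions can calibrate the others.

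---

Transformers can express PARITY [2, 10, 13], yet they learn it poorly. Several results trace this to the geometry of parameter space. Chiang and Cholak [2] observed that a small change to one weight destroys their construction. Hahn and Rofin [6] proved that a fixed transformer whose sensitivity grows linearly with the length is brittle under arbitrarily small perturbations. Köver et al. [9] showed that a random transformer almost surely has inputs of sensitivity zero at large lengths, so it cannot compute PARITY.

Lintilhac and Shaikh [12] turned this picture into a generalization bound. For functions of Fourier degree $D_f$ and sparsity $\omega$, they build a transformer of sharpness $O(\omega D_f^3)$ and apply PAC-Bayes theory. They use the growth in $D_f$ to explain the benefit of chain of thought. They also note that sharpness must be weighed against the size of the weights, and suggest giving each group of parameters its own perturbation scale.

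This leaves open whether high degree forces sharpness, or whether only the known constructions are sharp. There is good reason to expect the former. Attention delivers a count $k$ as a fraction $k/T$, and a relative error of order $1/T$ in its gain turns $k$ into $k+1$. The present paper shows that a transformer can nevertheless count exactly when each of its weight matrices has a constant relative error.

**Contributions.**

1. We give *one open set of normalized weights*, of constant dimension, that computes PARITY at all large lengths. Changing the prompt yields every other symmetric function (Theorem 2).
2. We remove the prompt at width $O(\log T)$. Every parity, including the one of degree $T$, has a representation with constant depth and constant relative radius (Theorem 3).
3. We prove a *threshold theorem*: below a constant level of weight error, padded constant-depth transformers compute all of $\mathsf{TC}^0$ (Theorem 4).
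4. We derive an $O(\log m/m)$ generalization bound for PARITY from $m$ examples, with no dependence on length and no chain of thought (Theorem 7).

For $S\subseteq[T]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ be the parity of degree $|S|$. PARITY is the parity of all input bits. A function is *symmetric* if it depends only on the number of ones.

Our transformers have one head per layer and residual connections. On a context $w_1\cdots w_T$, the initial states are $h_t=E_{w_t}+Z_t\in\mathbb R^d$, with token embeddings $E_w$ and optional positional embeddings $Z_t$. Layer $\ell$ performs
$$
h_t\leftarrow h_t+V^{(\ell)}\sum_s\hat a_{t,s}h_s,\qquad \hat a_{t,s}\propto\exp\big(h_t^\top W^{(\ell)}h_s\big).
$$
Here $s$ ranges over $s\le t$ in a *causal* layer and over all positions in an *unmasked* layer. The output is $\mathcal T(x,\Theta)=\langle u,h_T\rangle$. As in [12], there is no layer normalization. We will not need MLP blocks.

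## 1 Theoretical Results

We ask that the loss be small on a whole ball around the weights.

**Definition 1 (Flat Representation).** $\Theta'$ is a *$\rho$-perturbation* of $\Theta$ if
$$\|A'-A\|\le\rho\|A\|$$
for each $A$ among $W^{(\ell)},V^{(\ell)},u,E_w,Z_t$. Matrices carry the operator norm and vectors the Euclidean norm. $\Theta$ is a *$\rho$-flat representation* of a $\{\pm1\}$-valued function $f$ if $|\mathcal T(x,\Theta')-f(x)|\le1/10$ for every input $x$ and every $\rho$-perturbation $\Theta'$.

*Remark.* Zero entries are perturbed too, so every coordinate of the residual stream leaks into every other. Embeddings are perturbed, so no precision can be hidden in them. The radius cannot be improved by moving a scalar factor from one matrix to another.

*Comparison with earlier constructions.* In the construction of [12], multiplying the first value matrix by $1-1/D_f$ turns a count of $D_f$ into $D_f-1$. Its radius is therefore below $1/D_f$. We know of no earlier constant-depth construction for PARITY whose radius is better than inverse polynomial.

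**Theorem 2 (Constant Width).** There are constants $\rho>0$ and $n_0$, and weights $\bar\Theta$ for a causal transformer with 8 layers, width 14, seven tokens and no positional embeddings, with the following property. For every $n\ge n_0$ and every symmetric $f:\{0,1\}^n\to\{\pm1\}$, there is a string $s_f$ such that $\Theta_T$ is a $\rho$-flat representation of $f$ on the context
$$\mathtt{100R}\ x\ s_f,\qquad\text{of length } T=16n+40.$$
Here $\Theta_T$ is obtained from $\bar\Theta$ by multiplying each matrix and the readout by a fixed integer power of $T$.

We call $\bar\Theta$ the *normalized weights*. They depend on neither $n$ nor $f$, and their $\rho$-perturbations contain an open set. Hence, with a fixed positive probability, standard Gaussian normalized weights compute PARITY correctly on all inputs of all lengths $n\ge n_0$ at once.

**Theorem 3 (No Padding).** There is a constant $\rho>0$ such that, for all large $T$ and all $S\subseteq[T]$, the function $\chi_S$ has a $\rho$-flat representation on the context $x_1\cdots x_T$. It has width $O(\log T)$ and uses positional embeddings, at most 20 unmasked layers, and 8 causal layers.

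A *threshold circuit* below takes the literals $x_i$ and $1-x_i$ as inputs. Each gate outputs 1 when at least $\theta$ of its incoming wires carry 1, where $\theta$ lies between 1 and the fan-in. Such circuits of constant depth and polynomial size define $\mathsf{TC}^0$. We encode the final output as $\pm1$.

**Theorem 4 (Threshold Theorem).** For every $D$ there is $\rho>0$ such that the following holds for all large $N$. Let $f$ be computed by a depth-$D$ threshold circuit with at most $N$ inputs and $N$ wires. Then $f$ has a $\rho$-flat representation on the context $\mathtt{000}\,x\,\mathtt0\cdots\mathtt0$ of length $T=O(N^6)$. It has width $O(\log N)$ and uses positional embeddings and $8D+1$ causal layers.

In all three theorems, the matrix norms lie between $T^{-O(1)}$ and $T^{O(1)}$.

**Remark 5 (On the scales).** Large scales serve two purposes. They make some heads nearly hard, and they let a layer's output dominate its skip connection. The proof of Theorem 2 also applies in the limit where six layers use average-hard attention and one skip connection is removed. In that model, no weight or scale depends on the length.

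**Remark 6 (On the architecture).** The proofs tolerate an additional error of $O(T^{-4})$, in normalized units, after every layer. MLP blocks with polynomially small output weights can therefore be inserted and perturbed as well.

**Proof Strategy.** We first construct the flat representations, and then use their radius in a PAC-Bayes bound. Complete constructions are in the appendices.

### 1.1 Step 1: Existence of a Flat Construction

A perturbed layer applies an unknown map, but it applies the same map at every position. Equal states therefore remain equal, and differences of size $1/T$ are distorted by only $O(\rho/T)$. Theorem 2 uses this in three stages.

*Calibration.* The prompt is arranged so that, if $x$ has $k$ ones, the prefix ending at $t_*=4(k+n+4)$ has the same token frequencies as the first four tokens, up to $O(1/T)$. An averaging head returns nearly the same vector at these two positions, whatever its errors. The count has thus been converted exactly into a position.

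*A corner.* Taking a running minimum against the fourth position bends the sequence of states at $t_*$. A small distortion moves the maximizer of a smooth curve, but it does not move a corner. Two kinds of query retrieve the nearest marked position on either side of the corner. They receive equal vectors if the prompt marks $t_*$, and vectors at distance $\Theta(1/T)$ otherwise.

*Amplification.* Any comparator now has an unknown offset of order $\rho$, far larger than this signal. We alternate the two queries along the sequence and add a slow ramp that must cross the comparator's threshold somewhere. If the two vectors are equal, the comparator's outputs are monotone. If they differ, the outputs oscillate near the crossing. Two more layers detect the oscillation without needing to know where it occurs.

Theorem 4 gives each gate its own block of positions. The block measures its comparator's threshold once with known counts and once with the gate's inputs, and compares the results.

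### 1.2 Step 2: PAC-Bayes

We use Maurer's form of the PAC-Bayes theorem [14]. Fix a prior $\mathcal P$, a loss in $[0,1]$, and $m\ge8$ independent examples. With probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies
$$
\mathrm{kl}\big(\hat L(\mathcal Q)\,\|\,L(\mathcal Q)\big)\le\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(2\sqrt m/\delta)}{m}.
$$
Here $\hat L$ and $L$ are the training and test losses, and $\mathrm{kl}$ is the divergence between Bernoulli laws. Since $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)$ for $b\ge a$, it follows that
$$
L(\mathcal Q)\le2\hat L(\mathcal Q)+\frac{2\,\mathrm{KL}(\mathcal Q\|\mathcal P)+2\ln(2\sqrt m/\delta)}{m}.\tag{1}
$$
A flat representation controls $\hat L(\mathcal Q)$ directly, so there is no Taylor remainder to estimate.

## 2 Result for Chain of Thought

At a fixed sample size, the bound of [12] for PARITY grows exponentially with the length in one pass, and linearly with chain of thought. We obtain a one-pass bound that does not grow at all.

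Use the architecture, scales and PARITY prompts of Theorem 2, with the 0–1 loss on the sign of the output. Let $K$ be the number of normalized parameters, which is a constant, and set $\sigma^2=\rho^2/(4(\ln m+K))$. The learner minimizes perturbed training loss plus a norm penalty over normalized weights:
$$
J(\Theta)=\mathbb E_{\xi\sim\mathcal N(0,\sigma^2I)}\,\hat L(\Theta+\xi)+\frac{\|\Theta\|_2^2}{2\sigma^2m}.
$$
This is the finite-noise counterpart of the idealized low-sharpness learner in [12].

**Theorem 7.** There is an absolute constant $C$ such that the following holds. Draw $m\ge8$ examples from any distribution on bit strings of lengths at least $n_0$, labelled by PARITY. With probability at least $1-\delta$, every minimizer $\hat\Theta$ of $J$ satisfies
$$
\mathbb E_\xi\,L(\hat\Theta+\xi)\le\frac{C\ln m+2\ln(1/\delta)}{m}.
$$

*Proof.* Every matrix and vector in $\bar\Theta$ has norm at least 1. So $\bar\Theta+\xi$ makes no errors when $\|\xi\|_2\le\rho$. Since $\mathbb E\exp(\|\xi\|_2^2/4\sigma^2)=2^{K/2}$,
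$$\Pr[\|\xi\|_2>\rho]\le2^{K/2}e^{-\rho^2/4\sigma^2}\le1/m.$$
Hence
$$J(\hat\Theta)\le J(\bar\Theta)\le\frac1m+\frac{2\|\bar\Theta\|_2^2(\ln m+K)}{\rho^2m}.$$
Apply (1) with $\mathcal P=\mathcal N(0,\sigma^2I)$ and $\mathcal Q=\mathcal N(\hat\Theta,\sigma^2I)$, whose divergence is $\|\hat\Theta\|_2^2/2\sigma^2$. ∎

The proof needs no assumption that the learned weights are dominated by the construction. The prompt is the same for all inputs of a given length, so it contains no intermediate results. The model generates no tokens and is supervised only on the final answer.

## 3 Further Discussion

**Implications.** In the usual formalizations, constant-depth transformers of polynomial size lie in $\mathsf{TC}^0$ [1, 15]. Theorem 4 therefore says that, given padding, requiring a constant relative radius costs no expressive power. It covers the sign and each binary digit of any Fourier expansion with polynomially many terms and polynomial-bit coefficients, at any degree. An account of learnability based on sharpness must thus restrict something further, such as the scales of the layers.

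### 3.1 Related Work

The closest results point in the opposite direction. The theorem of Hahn and Rofin [6] concerns unmasked transformers with layer normalization. Their weights are fixed, or satisfy length-independent norm bounds apart from the first layer's attention logits. Köver et al. [9] also let the length grow for a given transformer. Our theorems do not contradict these results, because we use causal masks and let the scales grow. Zhu and Chiang [23] study the volume of exact solutions as a function of length. Their PARITY bound concerns a single attention layer followed by a ReLU classifier.

Flatness as a region of low loss goes back to Hochreiter and Schmidhuber [7]. Dinh et al. [3] showed that absolute sharpness can be changed by rescaling. Perturbations relative to the scale of each layer appear in the PAC-Bayes analyses [17, 20].

Several ingredients of our constructions are known. Counting by averaging and lookup by attention are standard [22], and a causal mask can supply positional information [8]. Filler tokens were studied in [18], and padded transformers with exact weights capture $\mathsf{TC}^0$ [16, 19]. Theorem 4 adds tolerance to constant weight error, in the spirit of von Neumann's work on unreliable components [21]. Measuring a signal and a reference through the same imperfect device, and alternating inputs to defeat an offset, are ideas from analog circuit design [4].

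### 3.2 Limitations

The radius is a small constant that we have not estimated, so Theorem 7 is not a practical numerical bound. The prompt specifies the target, so that theorem measures only the cost of finding weights that carry out the computation. We prove nothing about gradient descent. We bound the loss on a ball, and make no claim about the Hessian trace at its center.

The scales are polynomial in $T$. Some growth is to be expected, since with bounded weights one bit moves the output by only $O(1/T)$ [5]. The activations must also be accurate to inverse-polynomial error. With constant-precision activations, constant-depth transformers fall within $\mathsf{AC}^0$ [11].

We do not know whether constant width is possible without a prompt, or whether unmasked layers alone suffice. We have not treated layer normalization.

**Discussion.** A transformer needs precise activations to compute PARITY, but its weight matrices need only constant relative accuracy. The sharpness of earlier constructions comes from comparing a count with a threshold stored in the weights. Comparing it instead with a reference that has passed through the same weights removes the dependence on degree.

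## A Complete Construction for Theorem 2

### A.1 Conventions

Throughout the appendices, $\rho$ is a sufficiently small constant, $T\ge1/\rho$, and $\varepsilon=T^{-4}$. Constants in $O(\cdot)$ do not depend on $\rho$, $T$, the width, the input or the perturbation. In Appendix C they may depend on $D$.

We specify nominal matrices $\bar W,\bar V$ of norm $\Theta(1)$ and use three kinds of layer:

- A *soft* layer has $W=\bar W$ and $V=\bar V$.
- A *sharp* layer has $W=T^5\bar W$ and $V=\bar V$.
- An *overwriting* layer has $W=T^5\bar W$ and $V=T^4\bar V$.

After each overwriting layer, we multiply all later matrices $W$ by $T^{-8}$ and the readout by $T^{-4}$. In the analysis we may then divide the states by $T^4$.

Write $W',V'$ for the perturbed matrices with all scale factors removed. They are within $O(\rho)$ of $\bar W,\bar V$. In these units all states have norm $O(1)$, and an overwriting layer acts by
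$$h_t\leftarrow V'\sum_s\hat a_{t,s}h_s+O(\varepsilon).$$

In a sharp or overwriting layer, call a visible position $s$ a *contender* for $t$ if its score $h_t^\top W'h_s$ is within $\varepsilon$ of the largest one.

**Lemma 8.** The attention output at $t$ is within $O(\varepsilon)$ of a convex combination of the states of its contenders. If all states $h_s$ are within $O(\rho)$ of vectors $\hat h_s$, then every contender maximizes $\hat h_t^\top\bar W\hat h_s$ up to $O(\rho)$.

*Proof.* The other positions receive total weight at most $Te^{-T^5\varepsilon}=Te^{-T}=O(\varepsilon)$. Each score differs from $\hat h_t^\top\bar W\hat h_s$ by $O(\rho)$. ∎

For use in Appendix B, we prove slightly more than Theorem 2. The width may exceed 14, and the initial states need only equal $E'_{w_t}+O(\varepsilon)$, where $E'_w=E_w+O(\rho)$.

### A.2 The context

Write $f(x)=F(k)$, where $k$ is the number of ones in $x$, and set $F(n+1)=1$. For $0\le j\le n+1$, let $s_j=\mathtt{000R}$ if $F(j)=1$, and $s_j=\mathtt{0R00}$ otherwise. The context is
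$$
\mathtt{100R}\ \ x\ \ {+}\,{-}\ \ \mathtt1^{n+3}\ \mathtt0^{n+1}\ \mathtt R^{n+2}\ \ s_0s_1\cdots s_{n+1}\ \ \mathtt{PQPQ}\cdots
$$
The part before the first $\mathtt P$ has length $T_0=8n+20$. We allow any total length with $2T_0\le T\le3T_0$.

Call the $\mathtt R$-positions other than position 4 *references*, and the positions after $T_0$ *probes*. Every reference $t$ satisfies $t\ge T/8$. The context contains $a=k+n+4$ ones, all before the first reference.

The slot $s_k$ ends at position $t_*=4a$. The references near $t_*$ are placed as follows.

- If $F(k)=1$, then $t_*$ is a reference and all others are at distance at least 2 from it.
- If $F(k)=-1$, then $t_*$ is not a reference. The nearest one on the left is $t_*-2$, and the others on that side are at most $t_*-4$. The nearest one on the right is $t_*+2$ or $t_*+4$, and the others on that side are at least $t_*+6$.

Let $\phi_t$ be the vector of token frequencies in the first $t$ positions. The prefix of length $t_*$ contains $a$ ones, $a$ copies of $\mathtt R$, and $2a-2$ zeros. Hence $\|\phi_{t_*}-\phi_4\|_1=O(1/T)$. For a reference $t$, put
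$$
\tau_t=\frac14-\frac at=\frac{t-t_*}{4t},\qquad \tau_t^\pm=\max(\pm\tau_t,0),\qquad \nu_t=|\tau_t|+\frac1T.
$$
The number $\tau_t$ increases with $t$. Since $\|\phi_{t+1}-\phi_t\|_1\le2/t$, every reference satisfies
$$
\phi_t(\mathtt1)-\phi_4(\mathtt1)=-\tau_t,\qquad\|\phi_t-\phi_4\|_1=O(\nu_t).\tag{2}
$$

### A.3 The weights

There is one coordinate $[w]$ for each of the seven tokens, and $E_w$ is the corresponding unit vector. There are seven more coordinates $r,c,g,z,p,q,o$, with unit vectors $e_r,e_c,\dots$.

Constants are implemented by the sum of the token coordinates. With this convention, every score below is bilinear in the query and the key. Coordinates refer to the key unless stated otherwise, and unlisted scores are 0.

| Layer | Kind | Nominal score | Nominal value map |
|---|---|---|---|
| 1 | soft | $1$ | $[\mathtt1]\to r$ |
| 2 | sharp | $10[\mathtt R]-r$ | $r\to c$ |
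| 3 | sharp | $[+]$ | $[+]\to g$ |
| 4 | overwriting | see below | identity |
| 5 | soft | $1$ | $[\mathtt R]\to z$ |
| 6 | sharp | key $-$: $20$; key $+$: $20+(z+10r-\tfrac{11}4)(\text{query})$ | $[+]\to p$ |
| 7 | sharp | $10[\mathtt R]+p$ | $p\to q$ |
| 8 | sharp | $10[\mathtt R]+q-p$ | $q-p\to o$ |

In layer 4, the score depends on the token of the query:

- Query $\mathtt P$ uses $10([\mathtt R]+g)+5c-r$.
- Query $\mathtt Q$ uses $10([\mathtt R]+g)+5c-4r$.
- Queries $+$ and $-$ use $[+]$ and $[-]$, respectively.
- Queries $\mathtt0,\mathtt1,\mathtt R$ use $[\mathtt1]$.

The readout is $1-2o$. At every position, the token coordinates change by only $O(\rho)$ outside layer 4. The registers $r,c,g,z,p,q$ stay within $O(\rho)$ of $[0,1]$.

### A.4 Correctness under perturbation

**Layer 1.** All $\mathtt R$-queries give token $w$ the same unnormalized weight $\kappa_w=1+O(\rho)$, up to $O(\varepsilon)$. Their attention output is therefore $G(\phi_t)+O(\varepsilon)$, where
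$$G(\phi)=\frac{\sum_w\kappa_w\phi(w)E'_w}{\sum_w\kappa_w\phi(w)}.$$
On the simplex, $G(\phi)-\sum_w\phi(w)E_w$ is $O(\rho)$-Lipschitz. By (2), after this layer every reference satisfies
$$
h_t-h_4=-\tau_te_r+O(\rho\nu_t).\tag{3}
$$

**Layer 2.** Fix a reference $t$ and set $\tau_4=0$, $\nu_4=1/T$. By Lemma 8, the contenders of $t$ are $\mathtt R$-positions $s\le t$. By (3), the score of $s$ minus the score of position 4 is $\tau_s+O(\rho\nu_s)$.

We have $\tau_s\le\tau_t^+$, with equality for $s=4$ or $s=t$. So a contender satisfies
$$\tau_s+O(\rho\nu_s)\ge\tau_t^+-O(\rho\nu_t).$$
If $\tau_s\ge0$, then $\nu_s\le\nu_t$. If $\tau_s<0$, the inequality gives $(1-O(\rho))|\tau_s|+\tau_t^+=O(\rho\nu_t)$. In both cases $\tau_s=\tau_t^++O(\rho\nu_t)$. The attention output is thus $h_4-\tau_t^+e_r+O(\rho\nu_t)$.

**Layer 3.** All references attend to the unique $+$ position and receive the same vector, up to $O(\varepsilon)$. So there is a vector $h^\circ$, independent of $t$, such that every reference now satisfies
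$$
h_t=h^\circ-\tau_te_r-\tau_t^+e_c+O(\rho\nu_t).\tag{4}
$$
References have $g=1+O(\rho)$. Position 4 does not see the $+$ and has $g=O(\rho)$.

**Layer 4.** For a probe, references have nominal score at least 16 and all other positions at most 15, up to $O(\rho)$. So its contenders are references. By (4), the perturbed score of a reference $t$ is a term independent of $t$, minus a cost, plus $O(\rho\nu_t)$. The cost is
$$
\tau_t^-+4\tau_t^+\ \text{ for a }\mathtt P\text{-probe},\qquad 4\tau_t^-+\tau_t^+\ \text{ for a }\mathtt Q\text{-probe}.
$$
Both costs are at least $|\tau_t|$. The error therefore amounts to a factor $1+O(\rho)$ on the cost and an additive $O(\rho/T)$.

The costs increase with the distance from $t_*$ on each side. In units of $1/(4t_*)$, and up to a factor $1+O(1/T)$, the placement of the references gives:

| Case | Best reference | Its cost | All other costs |
|---|---|---|---|
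| $F(k)=1$, either probe | $t_*$ | $0$ | $\ge2$ |
| $F(k)=-1$, probe $\mathtt P$ | $t_*-2$ | $2$ | $\ge4$ |
| $F(k)=-1$, probe $\mathtt Q$ | $t_*+2$ or $t_*+4$ | $\le4$ | $\ge6$ |

For small $\rho$, the best reference wins by $\Omega(1/T)$ and is the only contender.

Thus all $\mathtt P$-probes now have state $y_{\mathtt P}+O(\varepsilon)$, and all $\mathtt Q$-probes have state $y_{\mathtt Q}+O(\varepsilon)$, for two vectors $y_{\mathtt P},y_{\mathtt Q}$. Both have $r=\frac14+O(\rho)$. If $F(k)=1$, then $y_{\mathtt P}=y_{\mathtt Q}$. Otherwise (4) gives
$$
y_{\mathtt P}-y_{\mathtt Q}=\Delta e_r+\Delta'e_c+O(\rho/T),\tag{5}
$$
where $\Delta,\Delta'=O(1/T)$ and
$$\Delta\ge\frac a{t_*-2}-\frac a{t_*+2}\ge\frac1{t_*}\ge\frac1{T_0}.$$

Up to $O(\rho)$, the probes now carry token $\mathtt R$, the positions $+$ and $-$ keep their tokens, and all other positions carry token $\mathtt1$.

**Layer 5.** Let $\mu_t$ be the attention average of the first $t$ states for the fixed query $y_{\mathtt Q}$. Its weights are $(1+O(\rho))/t$. For $t>T_0$, the $[\mathtt R]$-coordinate of $\mu_t$ is $1-T_0/t+O(\rho)$. Also
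$$\mu_{t+1}-\mu_t=\frac{1+O(\rho)}{t+1}\,(h_{t+1}-\mu_t).$$
Consequently
$$
V'(\mu_{t+1}-\mu_t)=\frac{T_0}{t(t+1)}\,e_z+O(\rho/T).\tag{6}
$$
The nominal score ignores $r$ and $c$. By (5), replacing the query $y_{\mathtt Q}$ with $y_{\mathtt P}$ changes each score by $O(\rho/T)$. So the new state of probe $t$ is $y+V'\mu_t+O(\rho/T)$, where $y$ is $y_{\mathtt P}$ or $y_{\mathtt Q}$ according to its kind. Write $v_t=V'\mu_t$.

**Layer 6.** Up to $O(\varepsilon)$, each probe attends only to the two positions $+$ and $-$. The difference of their scores is $\zeta_t=\Lambda(h_t)$, where
$$\Lambda(h)=h^\top W'(h_+-h_-).$$
This linear functional is the same for all probes, and is within $O(\rho)$ of $z+10r-\frac{11}4$. Register $p$ receives $p_t+O(\rho)$, where $p_t=(1+e^{-T^5\zeta_t})^{-1}$.

Put $b_t=\Lambda(y_{\mathtt Q}+v_t)$ and $H=\Lambda(y_{\mathtt P}-y_{\mathtt Q})$. Then
$$
\zeta_t=b_t+H\cdot\mathbf 1[t\text{ is a }\mathtt P\text{-probe}]+O(\rho/T).
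$$
We have $b_t=\frac34-T_0/t+O(\rho)$, so $b_t$ starts below $-1/5$ and ends above $1/5$. By (6),
$$\frac1{10T_0}\le b_{t+1}-b_t\le\frac2{T_0}.$$

If $F(k)=1$, then $H=0$. Hence $\zeta_t$ increases along the probes, and so does $p_t$.

If $F(k)=-1$, then (5) gives $9/T_0\le H=O(1/T)$. Let $s$ be the first $\mathtt P$-probe with $\zeta_s\ge1/T_0$. The range of $b_t$ shows that $s$ exists and that $s-2$ and $s+1$ are probes. Then
$$
\zeta_{s+1}\le\zeta_{s-2}+\frac6{T_0}-\frac9{T_0}+O(\rho/T)\le-\frac1{T_0}.
$$
So $p_s=1-O(\varepsilon)$ and $p_{s+1}=O(\varepsilon)$.

**Layers 7 and 8.** By Lemma 8, probe $t$ receives $q=\max_{T_0<s\le t}p_s+O(\rho)$. The last position then receives
$$o=\max_{T_0<s\le t\le T}(p_s-p_t)+O(\rho).$$
This is $O(\rho)$ if $F(k)=1$, and $1+O(\rho)$ if $F(k)=-1$. The output is $F(k)+O(\rho)$, which proves Theorem 2. ∎

## B Removing the Prompt

### B.1 Lookups

Choose $T$ unit vectors in dimension $O(\log T)$ whose pairwise inner products are at most $1/10$ in absolute value. Normalized random sign vectors suffice. Call them *labels*.

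For each layer, $Z_t$ stores a *query label* and a *key label* in separate blocks of coordinates, with zero for an absent label. It also stores a constant number of scalar flags. Token embeddings supply a constant coordinate and put the bit in a register $\mathrm{val}$. At constant depth, the width is $O(\log T)$ and all embeddings have norm $O(1)$.

Let $\psi$ be a linear function of the scalar coordinates, with values in $[-2,2]$ up to $O(\rho)$. A *lookup* of $\psi$ is a sharp layer with nominal score
$$20\langle\text{query label},\text{key label}\rangle+\psi(\text{key}),$$
whose value map adds $\psi$ to a chosen register. Matching keys score at least 18 and all others at most 4. By Lemma 8, a position with a visible match receives the maximum of $\psi$ over its visible matches, up to $O(\rho)$. Both matrices have operator norm $O(1)$.

### B.2 Proof of Theorem 3

Let $n$ be the largest odd integer with $16n+40\le T$. For large $T$, we have $2T_0\le T\le3T_0$ and $17n\ge T$.

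Choose $M\in\{17,18\}$ with $Mn\equiv|S|\pmod2$. List the elements of $S$, and append an even number of copies of the index 1 to reach length $Mn$. Split the list into $n$ groups of size $M$. Let $x'_j$ be the sum modulo 2 of the bits indexed by group $j$. Then $\chi_S(x)$ is the PARITY of $x'$.

We write the context of Appendix A for $x'$ over the $T$ positions, using unmasked layers.

First, $M$ lookups of $\mathrm{val}$ give position $4+j$ the integer sum $\Sigma\in\{0,\dots,18\}$ of group $j$, up to $O(\rho)$. The other positions look up index 1 each time.

Next, mark 26 positions with distinct flags: one *sum entry* for each $i\in\{0,\dots,18\}$, and one *token entry* for each of the seven tokens. Every position outside $5,\dots,n+4$ also has a flag naming its token in the context of Appendix A. In one sharp layer, use these scores:

- Sum entry $i$ has score $2i\Sigma-i^2+1$.
- Token entry $w$ has score 400 if the query's flag names $w$.
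- All other scores are 0.

Position $4+j$ selects sum entry $\Sigma$, and every other position selects its token entry. The nominal gap is at least 1. The value map writes a token indicator into seven fresh registers: $i\bmod2$ for sum entry $i$, and $w$ for token entry $w$.

Finally, in an overwriting layer, token entry $w$ has score equal to the query's fresh register $w$. The value map sends the flag of that entry to $E_w$ and sends all other coordinates to zero. All positions requesting $w$ copy the same position. Their states are therefore $E'_w+O(\varepsilon)$ for a common vector $E'_w=E_w+O(\rho)$.

The vectors $E'_w$ may depend on $x$, but Appendix A holds for every choice of them. Its eight layers now output $\chi_S(x)+O(\rho)$. ∎

## C Proof of the Threshold Theorem

### C.1 Layout

The first position is a *sink*. It has a sink flag, no labels, and zero registers. The next two positions are flagged $+$ and $-$. Every layer adds 10 to the score of a sink, so a position without a query label attends to sinks. Every $\psi$ used below vanishes on sinks, so such a position receives $0+O(\rho)$.

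The input comes next, followed by one position for each negated input. One lookup of $(\text{input flag})-\mathrm{val}$ gives these positions their values.

Then comes one block for each gate, in order of level, with the output gate last. Set
$$B_0=10N^2,\qquad A_0=NB_0,\qquad B_1=N^2A_0.$$
A block contains *workers* of three kinds, $\mathtt A$, $\mathtt B$ and $\mathtt C$, together with some other positions. In order, it consists of:

1. $B_0$ workers $\mathtt B$.
2. The *first sweep*: for $i=1,\dots,A_0$, a worker $\mathtt A$, a worker $\mathtt C$, and an observer $O_i$.
3. $A_0$ *wire positions* for each incoming wire.
4. The *second sweep*: for $b=B_0+1,\dots,B_1$, a worker $\mathtt B$, a worker $\mathtt C$, and an observer $O'_b$.
5. An output position.

The total length satisfies $N^5\le T=O(N^6)$.

Each level takes eight layers and has its own flags and scratch registers. We show by induction that afterwards, the output position of each of its gates holds the gate's value in $\mathrm{val}$, up to $O(\rho)$. Fix a gate with threshold $\theta$, and let $k$ be the number of its incoming wires that carry 1.

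### C.2 Making the workers identical

In the first layer, each wire position looks up the value $v$ of its source.

The second layer is overwriting, with identity value map and score $20\langle\text{query label},\text{key label}\rangle$ plus the sink bonus. We assign labels as follows.

- Each worker of the current level selects the first worker of its kind in its block.
- Each wire position of the current level queries the first $\mathtt A$ of its block. Its score for sinks is raised by $20(\text{wire flag}-v)$. It therefore selects that $\mathtt A$ if its source is 1, and a sink otherwise.
- Workers and observers of earlier levels have no labels in this layer. They select sinks, as do the sinks themselves.
- Every other position selects itself through its own label.

Every query label has exactly one match. A position that copies another inherits its flags and its labels for later layers.

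So all $\mathtt A$-workers of the block, now including the wire positions with source 1, have state $y_{\mathtt A}+O(\varepsilon)$ for one vector $y_{\mathtt A}$. The same holds for $\mathtt B$ and $\mathtt C$.

### C.3 A comparator with an unknown threshold

The third layer has attention scale $\ln T$ in place of $T^5$, and a score of the same form as above. The $\mathtt C$-workers query a label of the block, which is the key label of its $\mathtt A$- and $\mathtt B$-workers. The value map copies the $\mathtt A$-flag into a register $\pi$.

Matches lead all other keys by $10-O(\rho)$, as do sinks for positions with no query. The remaining keys thus receive total weight at most $T\cdot T^{-9}$.

Consider a $\mathtt C$-worker that sees $a$ workers $\mathtt A$ and $b$ workers $\mathtt B$ of its block. Its new state is
$$
y_{\mathtt C}+V'\big(\pi y_{\mathtt A}+(1-\pi)y_{\mathtt B}\big)+O(\varepsilon\ln T),\qquad \pi=\frac{\kappa a}{\kappa a+b}.
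$$
Here $\kappa=T^{\,y_{\mathtt C}^\top W'(y_{\mathtt A}-y_{\mathtt B})}$ is the same throughout the block, and its exponent is $O(\rho)$.

The fourth layer is sharp. A $\mathtt C$-worker gives nominal score 20 to position $-$ and $20+\pi-\frac12$ to position $+$. These constants are implemented by the $\mathtt C$-flag, so other positions attend to sinks. The value map copies the $+$ flag into a register $p$.

The perturbed score difference is one linear functional of the query state. It therefore equals
$$\alpha(\pi-\pi_0)+O(\varepsilon\ln T),$$
where $\alpha=1+O(\rho)$ and $\pi_0=\frac12+O(\rho)$ are constant across the block.

Put $\gamma=\pi_0/(\kappa(1-\pi_0))$, so that $\pi=\pi_0$ exactly when $a/b=\gamma$. For small $\rho$ and large $N$, we have $2/N\le\gamma\le N/2$. Up to $O(\rho)$, each $\mathtt C$-worker receives a number $p\in[0,1]$ with
$$
p=1\ \text{ if }\ \frac ab\ge\gamma(1+T^{-3}),\qquad p=0\ \text{ if }\ \frac ab\le\gamma(1-T^{-3}).\tag{7}
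$$

Two distinct fractions with numerators and denominators in $[T]$ differ by a factor of at least $1+T^{-2}$. At most one of them can fall between the two ranges in (7). Hence a worker with a strictly smaller ratio never has a larger $p$, up to $O(\rho)$.

### C.4 Cancelling the threshold

All register values in this subsection are stated up to $O(\rho)$.

Let $p_i$ be the value of the $i$-th $\mathtt C$-worker in the first sweep. Its ratio is $i/B_0$. These values are nondecreasing, and the last is 1 because its ratio is $N\ge2\gamma$.

Let $p'_b$ be the value in the second sweep, where the ratio is $A_0(k+1)/b$. These values are nonincreasing in $b$.

Define $i(b)=\lfloor B_0A_0\theta/b\rfloor+1$, and flag $O'_b$ as *active* if $i(b)\le A_0$. The remaining four layers are lookups within the block.

1. The $\mathtt C$-workers and the observers $O_i$ store in $q$ the maximum of $p$ over visible $\mathtt C$-workers. Thus $O_i$ obtains $p_i$. At $\mathtt C$-workers, $q-p$ is 0 in the first sweep and $1-p'_b$ in the second.
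2. Each $O'_b$ obtains the maximum of $q-p$ over visible $\mathtt C$-workers, which is $1-p'_b$.
3. Each active $O'_b$ obtains $p_{i(b)}$ from $O_{i(b)}$.
4. The output position looks up the active flag minus the last two registers. Its matches are the active observers and itself.

The output position therefore adds to $\mathrm{val}$ the number
$$
\max\Big(0,\ \max_{b\text{ active}}\big(p'_b-p_{i(b)}\big)\Big).\tag{8}
$$

Suppose $k<\theta$. Then $A_0(k+1)/b\le A_0\theta/b<i(b)/B_0$ for every active $b$. So $p'_b\le p_{i(b)}$, and (8) is 0.

Suppose $k\ge\theta$, and take $b=\lfloor A_0(\theta+\frac12)/\gamma\rfloor$. The bounds on $\gamma$ and $1\le\theta\le N$ give $B_0<b\le B_1$ and $b\ge A_0(\theta+\frac14)/\gamma$. Therefore
$$
\frac{A_0(k+1)}b\ge\gamma\,\frac{\theta+1}{\theta+\frac12}\ge\gamma\Big(1+\frac1{3N}\Big),
$$
$$
\frac{i(b)}{B_0}\le\gamma\,\frac{\theta}{\theta+\frac14}+\frac1{B_0}\le\gamma\Big(1-\frac1{10N}\Big).
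$$
In particular $b$ is active. By (7), $p'_b=1$ and $p_{i(b)}=0$, so (8) is 1.

Thus (8) is the value of the gate, whatever $\gamma$ is. This completes the induction. After $8D+1$ layers, the readout $2\,\mathrm{val}-1$ at the last position equals $f(x)+O(\rho)$. Choosing $\rho$ small in terms of $D$ proves Theorem 4. ∎
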